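# A Short Proof of Consistency for Regularized Maximum Mean Discrepancy Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof that the accelerated regularized maximum mean discrepancy (MMD) weights for variable selection are consistent. The proof compares two minimizers with their midpoint and then counts the terms of an average that share an observation. It needs no truncation, exponential inequality, uniform convergence or argmin theorem. It yields a finite-sample bound, which gives the rate $N^{-1/2}$ in fixed dimension and consistency in dimension $p=o(N)$, where $N$ is the total sample size. For the Gaussian, Laplacian and rational quadratic kernels, the same argument needs no condition on the moments or the dimension.

## 1 INTRODUCTION

A two-sample test asks whether two data sets have a common distribution, and the MMD (Gretton et al., 2012) is a standard statistic for this purpose. To locate the variables responsible for a difference, the paper *Regularized Maximum Mean Discrepancy for Variable Selection*, cited below as RMMD, weights the variables and maximizes a ridge-penalized linearization of the weighted MMD. Its main result, Theorem 1, states that the estimated weights converge in probability to their population counterparts.

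**Motivation**. The proof in RMMD derives tail bounds for one-sample and two-sample $U$-statistics through permutation averaging, moment generating functions and truncation. It then takes a union bound, tunes two exponents, passes to uniform convergence and applies an argmin argument. The passage to uniform convergence bounds the probability of a supremum by a supremum of probabilities. That step is invalid in general, although here it can be repaired using linearity in the weights. None of this machinery is needed.

**Our approach**. The empirical and population objectives are the same quadratic except for their linear coefficients. Evaluating both at the midpoint of their minimizers bounds the error in the weights by the error in that coefficient. The empirical coefficient is an average in which all but a fraction $O(1/N)$ of the pairs of terms are independent, so its variance is small.

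**Related work**. Variable weights for the MMD are also studied by Sutherland et al. (2017), Wang et al. (2023) and Mitsuzawa et al. (2023), with different objectives. The only written proof of the present theorem that we know is the one in RMMD.

Two other proofs can be assembled from general results. One combines laws of large numbers for $U$-statistics with the convexity and argmin lemmas of Hjort & Pollard (1993), in fixed dimension. The other, which is closest to ours, combines the variance formula of Hoeffding (1948) and its two-sample version with the Lipschitz continuity of projection onto a simplex. This projection is the sparsemax map of Martins & Astudillo (2016), and Niculae & Blondel (2017, Section 2) obtain its Lipschitz continuity from convex duality.

Our proof gives up constant factors to avoid both imported results. It needs neither optimality conditions for the projection nor the exact covariances of a $U$-statistic. The two devices that replace them are classical, and we do not claim them as new. The midpoint comparison is the parallelogram argument from the Hilbert projection theorem, and counting overlaps is the first step of Hoeffding's variance calculation.

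**Contributions**. **(a)** We prove Theorem 1 of RMMD under its original assumptions, using only the Cauchy–Schwarz, triangle and Markov inequalities. **(b)** The proof gives an explicit mean squared error bound and uses fourth moments, where RMMD assumes moments of order above eight. **(c)** One further line removes all moment and dimension conditions for the usual kernels. The second theorem of RMMD, on the iterates of a numerical solver, is a separate statement that we neither use nor reprove.

## 2 METHODOLOGY

### 2.1 PRELIMINARY ON WEIGHTED MMD

We recall the setting of RMMD. Let $X_1,\dots,X_n\sim\mathbf F$ and $Y_1,\dots,Y_m\sim\mathbf G$ be mutually independent vectors in $\mathbb R^p$, with $n,m\ge2$ and $N=n+m$. Write $\|\cdot\|$ for the Euclidean norm. Fix a bandwidth $\gamma>0$ and a function $f:[0,\infty)\to\mathbb R$ that is differentiable on $(0,\infty)$.

The weighted MMD uses the kernel $f\big(\sum_r w_r(x_r-y_r)^2/\gamma\big)$. Its gradient in $\mathbf w$ at $\mathbf w=\mathbf 1_p$ is the vector $g(x,y)$ with coordinates

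$$g_r(x,y)=\gamma^{-1}(x_r-y_r)^2\,f'(\|x-y\|^2/\gamma),\qquad r=1,\dots,p,$$

where $g(x,x)=0$. The population and empirical gradients of the squared MMD are

$$d=\mathbb E\,g(X_1,X_2)+\mathbb E\,g(Y_1,Y_2)-2\,\mathbb E\,g(X_1,Y_1),$$

$$\widehat d=\frac{\sum_{i\ne i'}g(X_i,X_{i'})}{n(n-1)}+\frac{\sum_{j\ne j'}g(Y_j,Y_{j'})}{m(m-1)}-\frac{2\sum_{i,j}g(X_i,Y_j)}{nm}.$$

RMMD writes $\mathrm{df}_r$, $\mathrm{dMMD}^2_f$ and $\widehat{\mathrm{dMMD}}{}^2_f$ for $g_r$, $d$ and $\widehat d$.

### 2.2 REGULARIZATION AND THE ACCELERATED WEIGHTS

For $\lambda>0$ and $a\in\mathbb R^p$, let

$$Z_a(\mathbf w)=\lambda\|\mathbf w\|^2-a^\top\mathbf w,\qquad \boldsymbol\Omega=\Big\{\mathbf w\in[0,\infty)^p:\ \sum_r w_r=p\Big\}.$$

The accelerated estimator and its target, as defined in Section 2.5 of RMMD, are

$$\widehat{\mathbf w}_\lambda=\operatorname*{argmin}_{\mathbf w\in\boldsymbol\Omega}Z_{\widehat d}(\mathbf w),\qquad \mathbf w^*_\lambda=\operatorname*{argmin}_{\mathbf w\in\boldsymbol\Omega}Z_d(\mathbf w).$$

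A minimizer of $Z_a$ exists because $\boldsymbol\Omega$ is compact. By Lemma 1 below it is unique and continuous in $a$, so $\widehat{\mathbf w}_\lambda$ is measurable.

## 3 THEORETICAL PROPERTIES

This section states the results, which are proved in Appendix A.1. The three assumptions are those of RMMD.

**Assumption 1.** *$n/N\to c_1\in(0,1)$ as $N\to\infty$.*

**Assumption 2.** *$f$ is differentiable on $[0,\infty)$, and $|f'|\le B_1$ for a constant $B_1$.*

**Assumption 3.** *For some $s>4$, the moments $\mathbb E|X_{1,r}|^{2s}$ and $\mathbb E|Y_{1,r}|^{2s}$ are bounded uniformly in $p$ and $r\le p$.*

We use Assumption 3 only to obtain a constant $M$ that bounds all the fourth moments $\mathbb E X_{1,r}^4$ and $\mathbb E Y_{1,r}^4$.

**Theorem 1.** *Under Assumptions 2 and 3,*

$$\mathbb E\|\widehat{\mathbf w}_\lambda-\mathbf w^*_\lambda\|^2\le\frac{1024\,MB_1^2\,p}{\gamma^2\lambda^2}\Big(\frac1n+\frac1m\Big).\tag{1}$$

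*If Assumption 1 also holds, then $\widehat{\mathbf w}_\lambda\xrightarrow{P}\mathbf w^*_\lambda$ for fixed $p$. More generally, $\|\widehat{\mathbf w}_\lambda-\mathbf w^*_\lambda\|\xrightarrow{P}0$ whenever $p=o(N)$.*

RMMD specifies no growth of $p$, but the tail bound in its proof can vanish only if $p=o(N^{1/2})$. Theorem 1 covers that whole range. There it even gives convergence in the $\ell_1$-norm, since $\|\cdot\|_1^2\le p\|\cdot\|^2$.

**Theorem 2.** *Suppose only that $t|f'(t)|\le B_0$ for all $t>0$. Then for all $p$, $\gamma$, $\mathbf F$ and $\mathbf G$,*

$$\mathbb E\|\widehat{\mathbf w}_\lambda-\mathbf w^*_\lambda\|^2\le\frac{64B_0^2}{\lambda^2}\Big(\frac1n+\frac1m\Big).$$

Like the original result, both theorems concern the estimation of $\mathbf w^*_\lambda$. They do not assert that $\mathbf w^*_\lambda$ identifies the important variables.

## 4 EXAMPLES

These examples describe the scope of the theorems and are not used in their proofs.

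**Standard kernels**. Theorem 2 applies to the three kernels named in RMMD.

| Kernel | $f(t)$ | $-tf'(t)$ | Valid $B_0$ |
|---|---|---|---|
| Gaussian | $e^{-t}$ | $te^{-t}$ | $1/e$ |
| Laplacian | $e^{-\sqrt t}$ | $\frac12\sqrt t\,e^{-\sqrt t}$ | $1/(2e)$ |
| Rational quadratic | $(1+t)^{-\alpha}$, $\alpha>0$ | $\alpha t(1+t)^{-\alpha-1}$ | $1$ |

The Laplacian kernel violates Assumption 2, because its $f'$ is unbounded near zero. The Cauchy data in the experiments of RMMD violate Assumption 3. Theorem 2 covers both cases.

**Kernels valid in every dimension**. Suppose that $f$ is continuous and $f(\|x-y\|^2)$ is positive semidefinite on $\mathbb R^p$ for every $p$. Schoenberg (1938) proved that then $f(t)=\int_{[0,\infty)}e^{-tu}\,\mu(du)$ for a finite nonnegative measure $\mu$. Hence

$$t|f'(t)|=\int tu\,e^{-tu}\,\mu(du)\le f(0)/e.$$

For every such kernel, Theorem 2 gives consistency as $n,m\to\infty$, however fast $p$ grows.

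**Assumptions 1–3 alone do not allow arbitrary growth of $p$**. Take $f(t)=-t$, $\gamma=\lambda=1$, $n=m$ and $p=4^n$. Let $\mathbf F$ be uniform on $\{0,1\}^p$ and let $\mathbf G$ be the point mass at $0$. The three assumptions hold. All coordinates of $d$ are equal, so $\mathbf w_\lambda^*=\mathbf 1_p$.

With probability at least $1-2(1-2^{-n})^p\to1$, some coordinate $r$ equals $1$ in every $X_i$ and some coordinate $q$ equals $0$ in every $X_i$. On this event $\widehat d_r=2$ and $\widehat d_q=0$. Moving weight $\varepsilon$ from $q$ to $r$ then changes $Z_{\widehat d}(\mathbf w)$ by $2\varepsilon(w_r-w_q-1+\varepsilon)$. If $\|\mathbf w-\mathbf 1_p\|_\infty<1/2$, this move is feasible and lowers the objective for small $\varepsilon>0$. Thus $\|\widehat{\mathbf w}_\lambda-\mathbf w_\lambda^*\|_\infty\ge1/2$ with probability tending to one.

## 5 CONCLUSION

Consistency of the accelerated regularized MMD weights follows from a midpoint comparison and a count of overlapping terms. The argument also supplies a rate, and for the usual kernels its bound does not depend on the dimension, the bandwidth or the distributions.

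## REFERENCES

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

A. F. T. Martins and R. F. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016. arXiv:1602.02068.

K. Mitsuzawa, M. Kanagawa, S. Bortoli, M. Grossi and P. Papotti. Variable selection in maximum mean discrepancy for interpretable distribution comparison. arXiv:2311.01537, 2023.

V. Niculae and M. Blondel. A regularized framework for sparse and structured neural attention. *NeurIPS*, 2017. arXiv:1705.07704.

RMMD. *Regularized Maximum Mean Discrepancy for Variable Selection*. Manuscript, authors not listed.

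I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841, 1938.

D. J. Sutherland, H.-Y. Tung, H. Strathmann, S. De, A. Ramdas, A. Smola and A. Gretton. Generative models and model criticism via optimized maximum mean discrepancy. *ICLR*, 2017.

J. Wang, S. S. Dey and Y. Xie. Variable selection for kernel two-sample tests. arXiv:2302.07415, 2023.

## A APPENDIX

### A.1 PROOFS OF THE THEOREMS

**Lemma 1.** *If $u$ minimizes $Z_a$ and $v$ minimizes $Z_b$ over $\boldsymbol\Omega$, then $\lambda\|u-v\|\le\|a-b\|$.*

*Proof.* The midpoint $c=(u+v)/2$ lies in $\boldsymbol\Omega$, and $\|u\|^2+\|v\|^2-2\|c\|^2=\frac12\|u-v\|^2$. Therefore

$$0\ge Z_a(u)-Z_a(c)+Z_b(v)-Z_b(c)=\tfrac\lambda2\|u-v\|^2-\tfrac12(a-b)^\top(u-v).$$

The Cauchy–Schwarz inequality gives the claim. $\square$

**Lemma 2.** *If $\mathbb E\|g(X_1,X_2)\|^2$, $\mathbb E\|g(Y_1,Y_2)\|^2$ and $\mathbb E\|g(X_1,Y_1)\|^2$ are at most $K<\infty$, then*

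$$\mathbb E\|\widehat d-d\|^2\le64K\Big(\frac1n+\frac1m\Big).$$

*Proof.* Let $\mathcal I$ be the set of tuples $I=(i,i',j,j')$ with $i\ne i'$ in $\{1,\dots,n\}$ and $j\ne j'$ in $\{1,\dots,m\}$. Then $\widehat d-d$ is the average over $\mathcal I$ of the centered vectors

$$H_I=g(X_i,X_{i'})+g(Y_j,Y_{j'})-2g(X_i,Y_j)-d.$$

Centering does not increase a second moment, so the triangle inequality in $L^2$ gives $\mathbb E\|H_I\|^2\le(4\sqrt K)^2=16K$. By Cauchy–Schwarz, $\mathbb E[H_I^\top H_J]\le16K$ for all $I,J$. By independence, this expectation is zero unless $I$ and $J$ share an observation.

A given $X_i$ occurs in a fraction $2/n$ of the tuples, and a given $Y_j$ in a fraction $2/m$. So each $I$ shares an observation with at most a fraction $4/n+4/m$ of the tuples $J$. Hence

$$\mathbb E\|\widehat d-d\|^2=\frac1{|\mathcal I|^2}\sum_{I,J\in\mathcal I}\mathbb E[H_I^\top H_J]\le16K\Big(\frac4n+\frac4m\Big).\qquad\square$$

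*Proof of Theorem 1.* By Assumption 2,

$$\|g(x,y)\|^2\le\frac{B_1^2}{\gamma^2}\sum_{r=1}^p(x_r-y_r)^4\le\frac{8B_1^2}{\gamma^2}\sum_{r=1}^p(x_r^4+y_r^4),$$

so Lemma 2 applies with $K=16pMB_1^2/\gamma^2$. Lemma 1 gives $\|\widehat{\mathbf w}_\lambda-\mathbf w^*_\lambda\|\le\|\widehat d-d\|/\lambda$, and (1) follows. Under Assumption 1 the right side of (1) is $O(p/N)$, so Markov's inequality gives the convergence in probability. $\square$

*Proof of Theorem 2.* For $x\ne y$ and $t=\|x-y\|^2/\gamma$, we have $\|g(x,y)\|\le\sum_r|g_r(x,y)|=t|f'(t)|\le B_0$. Since also $g(x,x)=0$, Lemma 2 applies with $K=B_0^2$, and Lemma 1 finishes the proof. $\square$
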